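\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\hP}{\hat{\mathbb P}}
\newcommand{\F}{\mathcal F}
\newcommand{\Ent}{\mathcal H}
\newcommand{\bp}{\bm{\pi}}
\allowdisplaybreaks

\title{Well-Posedness of the Exploratory Utility Maximization Problem at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exploratory Merton problem with Tsallis entropy, utility $w^p/p$ with $p<0$, and temperature $\gamma w^p$. With constant coefficients its value can be infinite, but it is finite for small $\gamma$. We ask whether lowering $\gamma$ still prevents over-exploration when the coefficients are random or unknown. In general it does not. For markets with bounded volatility, we prove that some positive temperature is well-posed if and only if the classical Merton portfolio satisfies a Carleson condition. For an unknown drift, we compute the critical temperature exactly. It depends on the prior only through the largest absolute Sharpe ratio in its support, and it is zero for a Gaussian prior. In the Heston model we find a threshold for the myopic stock allocation: $24.2\%$ of wealth for Gaussian exploration and $27.6\%$ for semicircle exploration. Below the threshold, low temperatures are well-posed. Above it, the value is infinite at every temperature and every horizon.
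\end{abstract}

\noindent\emph{Key words: Reinforcement learning; Utility maximization; Over-exploration; Tsallis entropy; Carleson condition; Heston model}

\section{Introduction}
Merton \cite{merton} solved the continuous-time portfolio problem for an investor with constant relative risk aversion and known, constant market coefficients. Later work allowed a mean-reverting risk premium (Kim and Omberg \cite{ko}), stochastic volatility (Heston \cite{heston}, Liu \cite{liu}) and an unknown drift (Karatzas and Zhao \cite{kz}). In such models the expected utility can be infinite when $0<p<1$; see \cite{ko} and Gabih et al. \cite{gkw}. When $p<0$ the utility is negative, and the classical value is always finite.

Reinforcement learning offers another way to deal with unknown coefficients. In the formulation of Wang et al. \cite{wzz}, the investor draws actions from a density and is rewarded for its entropy. The weight of this reward is called the temperature. Tang et al. \cite{tzz} give conditions under which the classical problem is recovered as the temperature vanishes. Donnelly and Jaimungal \cite{dj} and Bo et al. \cite{bo} replace Shannon entropy by Tsallis entropy.

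For power utility, Chen and Gu \cite{cg} use the temperature $\gamma w^p$, which preserves homogeneity. In the Black--Scholes market they obtain Gaussian and semicircle policies for the entropy indices $\beta=1$ and $\beta=3$. They also show that for $p<0$ the value can become infinite beyond a finite horizon. Li et al. \cite[Proposition 3.3 and Theorem 4.3]{lyyz} treat Shannon entropy with several assets, consumption and a constraint on the policy mean, still with constant coefficients. They prove that a sufficiently low temperature always restores well-posedness, and that the value then converges to the classical one. For factor models, Dai et al. \cite{rpu} and Nguyen and Nkuize \cite{nn} use a different objective, in which the entropy is weighted by the continuation utility.

The constant-coefficient results suggest that over-exploration can be avoided by taking $\gamma$ small. But exploration is meant for markets whose coefficients are not known constants. We therefore ask: \emph{in which markets is some positive temperature well-posed?} We have not found this question in the literature. We give three answers, each for every $\beta\ge1$ and every $p<0$.

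First, for general non-Markovian incomplete markets with bounded volatility, we give a necessary and sufficient condition (Theorems \ref{th:tsallis} and \ref{th:shannon}). Let $\hat X$ be the classical optimal wealth. For $\beta>1$, the condition is
\[
\E\Big[\int_t^T\hat X_s^p\,ds\,\Big|\,\F_t\Big]\le K\,\E\big[\hat X_T^p\mid\F_t\big]\qquad\text{for some constant $K$ and all $t$},
\]
and the critical temperature is comparable to the reciprocal of the best $K$. For $\beta=1$, a logarithmic factor enters. Second, when the drift is unknown, the critical temperature equals that of the most favorable market in the support of the prior (Theorem \ref{th:bayes}). It is zero if the support is unbounded, and it is also zero in the Kim--Omberg model. Third, in the Heston model, the answer changes when the absolute myopic allocation crosses the standard deviation of the narrowest density with zero entropy (Theorem \ref{th:heston}).

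Our proofs use several known ideas. Producing an infinite value by inflating the variance comes from \cite{cg}; we localize this to an event of positive probability. Testing an inequality on a single extremal process follows Sawyer \cite{sawyer}, and Cruz-Uribe et al. \cite{cno} for negative exponents. We also use the opportunity process of Nutz \cite{nutz}.

Section \ref{sec:model} sets up the problem and isolates the mechanism of over-exploration. Section \ref{sec:general} contains the general criterion, Section \ref{sec:models} the explicit thresholds, and Section \ref{sec:conclusion} the conclusion. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}
\subsection{Model Setup}
Fix $T>0$, $\beta\ge1$ and $p<0$, and put
\[
q=-p,\qquad k=\frac{p(p-1)}2=\frac{q(q+1)}2 .
\]
The market filtration $\mathbb F=(\F_t)_{t\le T}$ satisfies the usual conditions, $\F_0$ is trivial, and $B$ is an $\mathbb F$-Brownian motion. We write $\E_t=\E[\,\cdot\mid\F_t]$. The bond pays a constant rate $r$, and the stock satisfies
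\[
dS_t/S_t=(r+\sigma_t\theta_t)\,dt+\sigma_t\,dB_t .
\]
The volatility $\sigma>0$ and the Sharpe ratio $\theta$ are $\mathbb F$-progressive, with $\int_0^T\theta_t^2dt<\infty$ a.s. and $\E\int_0^T\sigma_t^{\beta+1}dt<\infty$.

Let $\bar B$ be a Brownian motion independent of $\F_T$, and let $\mathbb G=(\mathcal G_t)$ be the augmented filtration generated by $\mathbb F$ and $\bar B$. A \emph{policy} is a $\mathbb G$-progressive process $\bp_t$ of densities for the fraction of wealth held in the stock. Its mean $m_t$ and variance $v_t$ must satisfy $\int_0^T\sigma_t^2(m_t^2+v_t)dt<\infty$ a.s. Following Dai et al. \cite{ddjz}, the exploratory wealth is
\begin{equation}\label{eq:W}
dW_t/W_t=(r+\sigma_t\theta_tm_t)\,dt+\sigma_tm_t\,dB_t+\sigma_t\sqrt{v_t}\,d\bar B_t,\qquad W_0=1 .
\end{equation}
For constant coefficients this equation has the same generator as the one in \cite{cg}. By homogeneity, taking $W_0=1$ loses nothing.

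A \emph{classical wealth process} is a solution $X$ of \eqref{eq:W} with $v=0$ and $\mathbb F$-progressive $m$. If $m$ and $v$ are both $\mathbb F$-progressive, then $W$ is the product of $X$ and the stochastic exponential of $\int\sigma\sqrt v\,d\bar B$. Hence
\begin{equation}\label{eq:factor}
\E[W_s^p\mid\F_T]=X_s^p\exp\Big(k\int_0^s\sigma_t^2v_t\,dt\Big).
\end{equation}

The Tsallis entropy of a density is $\Ent(\bp)=(1-\int\bp^\beta)/(\beta-1)$ for $\beta>1$, and $\Ent(\bp)=-\int\bp\log\bp$ for $\beta=1$. We use the temperature $\gamma\ell_tW_t^p$, where $\gamma>0$ and $\ell$ is an $\mathbb F$-progressive weight with values in $(0,1]$. The choice in \cite{cg} is $\ell\equiv1$.

\begin{definition}
A policy is \emph{admissible} if $\E[\sup_{t\le T}W_t^p+\int_0^T\ell_tW_t^p|\Ent(\bp_t)|dt]<\infty$. Its reward is
\[
J^\gamma(\bp)=\E\Big[\frac{W_T^p}{p}+\gamma\int_0^T\ell_tW_t^p\,\Ent(\bp_t)\,dt\Big].
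\]
The value $V^\gamma$ is the supremum of $J^\gamma$ over admissible policies. The problem is \emph{well-posed} if $V^\gamma<\infty$.
\end{definition}

The condition on $\sup_tW_t^p$ is the one used in \cite{ddjz}. Since the utility is negative, $J^{\gamma'}\le(\gamma'/\gamma)J^\gamma$ for $\gamma'<\gamma$. The well-posed temperatures thus form an interval, possibly empty. We call
\[
\gamma^*=\sup\{\gamma>0:V^\gamma<\infty\},\qquad\sup\emptyset=0,
\]
the \emph{critical temperature}. Our question is whether $\gamma^*>0$.

Among densities with mean $m$ and variance $v$, the entropy is largest at a density $\phi_{m,v}$ (see \cite{lyz}). It is Gaussian for $\beta=1$. For $\beta>1$ it is proportional to $\big(\frac{3\beta-1}{\beta-1}v-(u-m)^2\big)_+^{1/(\beta-1)}$, which is the semicircle law when $\beta=3$. Integration gives
\[
h(v):=\Ent(\phi_{m,v})=
\begin{cases}\frac12\log(v/v_1),&\beta=1,\\[2pt]
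\frac1{\beta-1}\big(1-(v_\beta/v)^{(\beta-1)/2}\big),&\beta>1,\end{cases}
\]
where, with $\mathrm B$ denoting the Beta function,
\begin{equation}\label{eq:vbeta}
v_1=\frac1{2\pi e},\qquad
v_\beta=\frac{\beta-1}{3\beta-1}\Big(\frac{2\beta}{3\beta-1}\Big)^{\frac2{\beta-1}}\mathrm B\Big(\frac12,\frac\beta{\beta-1}\Big)^{-2}.
\end{equation}
Thus $v_\beta$ is the smallest variance of a density with zero entropy. The uniform density on $[0,1]$ has zero entropy, so $v_\beta\le1/12$ and $h(1)>0$. We also need the decreasing function
\begin{equation}\label{eq:psi}
\psi(y):=\max_{v>0}\{h(v)-yv\}=
\begin{cases}\frac12\log(\pi/y),&\beta=1,\\[2pt]
\frac1{\beta-1}-\frac{\beta+1}{2(\beta-1)}(2v_\beta y)^{\frac{\beta-1}{\beta+1}},&\beta>1,\end{cases}
\end{equation}
defined for $y>0$. For every $\beta$ we have $\psi(1/(2v_\beta))=-1/2$.

\subsection{How Does Over-Exploration Arise?}
Suppose that, for some constant $C>0$, every admissible policy satisfies
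\begin{equation}\label{eq:key}
\E\int_0^T\ell_tW_t^p\,\Ent(\bp_t)\,dt\le C\,\E W_T^p .
\end{equation}
Then $V^\gamma\le0$ for all $\gamma\le1/(qC)$. In the other direction, suppose that the investor can reach a state from which the remaining reward is positive. That reward is proportional to $W^p$, and by \eqref{eq:factor} she can make the mean of $W^p$ as large as she likes by adding variance. The probability of reaching the state is then irrelevant, provided it is positive.

\begin{proposition}\label{pr:amp}
Let $t\in[0,T)$. Let $m$ and $v>0$ be $\mathbb F$-progressive on $[t,T]$, and let $W^t$ be the wealth under the policy $\phi_{m_s,v_s}$ with $W^t_t=1$. Suppose that, on an event of positive probability,
\begin{align}
&\E_t\Big[\sup_{t\le s\le T}(W^t_s)^p+\int_t^T\ell_s(W_s^t)^p|h(v_s)|\,ds\Big]<\infty,\label{eq:amp1}\\
&q\gamma\,\E_t\int_t^T\ell_s(W_s^t)^ph(v_s)\,ds>\E_t(W^t_T)^p.\label{eq:amp2}
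\end{align}
Then $V^\gamma=\infty$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:amp}.
\end{proof}

As a first consequence, a large and persistent risk premium causes over-exploration at every temperature.

\begin{corollary}\label{co:wait}
Let $\ell\equiv1$, let $\sigma$ be constant, and fix $0<t<t'<T$. Let $X$ be a classical wealth process with $X_t=1$ that holds only the bond on $[t,t']$. If $\E_t\sup_{s\ge t}X_s^p<\infty$ a.s. and $\operatorname{ess\,inf}\E_tX_T^p=0$, then $\gamma^*=0$.

In particular, $\gamma^*=0$ for every $T$ in the Kim--Omberg model. In that model $d\theta_t=\kappa(\theta_\infty-\theta_t)dt+\xi\,dB'_t$, where $\xi>0$ and $B'$ is an $\mathbb F$-Brownian motion with constant correlation to $B$.
\end{corollary}
\begin{proof}
Take the mean that generates $X$, and $v\equiv1$. The exploration factor is then independent of $\F_T$, so \eqref{eq:amp1} holds. The left side of \eqref{eq:amp2} is at least the positive constant $q\gamma h(1)\int_t^{t'}e^{pr(s-t)}ds$. The right side equals $e^{k\sigma^2(T-t)}\E_tX_T^p$. So Proposition \ref{pr:amp} applies for every $\gamma$.

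In the Kim--Omberg model take $m=1$ on $[t',T]$. Given $\F_t$, the process $\log X$ is continuous and Gaussian, so $\E_t\sup_sX_s^p<\infty$. Moreover $\E_tX_T^p=c_1e^{-c_2\theta_t}$, with $c_1$ constant and $c_2=q\sigma\int_{t'}^Te^{-\kappa(s-t)}ds>0$. Finally, $\theta_t$ is a nondegenerate Gaussian variable.
\end{proof}

\section{Markets with Bounded Volatility}\label{sec:general}
In this section we assume that $\sigma\le\bar\sigma$ for a constant $\bar\sigma$, that all $\mathbb F$-martingales are continuous, and that an equivalent local martingale measure exists. No bound is imposed on $\theta$, and $\sigma$ may approach zero.

We first recall the classical benchmark. By Kramkov and Schachermayer \cite[Theorem 2.2]{ks}, some classical wealth process $\hat X>0$ with $\hat X_0=1$ maximizes $\E X_T^p/p$. Moreover, with $M_t=\E_t\hat X_T^p$, the process $XM/\hat X$ is a supermartingale for every classical wealth process $X$. Put
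\[
L_t=\frac{M_t}{\hat X_t^p},\qquad\frac{d\hP}{d\mathbb P}=\frac{M_T}{M_0},\qquad V^{\rm cl}=\frac{M_0}p .
\]
The process $L$ is the opportunity process of \cite{nutz}. For an $\mathbb F$-progressive $\chi\ge0$, define its \emph{Carleson constant}
\begin{equation}\label{eq:carleson}
[\chi]=\sup_{t<T}\bigg\|\frac{\E_t\int_t^T\chi_s\hat X_s^p\,ds}{\E_t\hat X_T^p}\bigg\|_\infty
=\sup_{t<T}\bigg\|\hE_t\int_t^T\frac{\chi_s}{L_s}\,ds\bigg\|_\infty .
\end{equation}
The two expressions agree by Bayes' rule. The first lemma shows that this constant, which involves only $\hat X$, controls every exploratory policy.

\begin{lemma}\label{le:embed}
Every admissible policy satisfies
\[
\E\int_0^T\chi_tW_t^p\,dt\le e\,[\chi]\,\E W_T^p,\qquad
M_0+k\,\E\int_0^TL_t\sigma_t^2v_tW_t^p\,dt\le\E W_T^p .
\]
\end{lemma}

The second lemma goes in the opposite direction.

\begin{lemma}\label{le:test}
If $V^\gamma<\infty$, then for every $t<T$ and every bounded $\mathbb F$-progressive $v\ge v_\beta$,
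\[
q\gamma\,\hE_t\int_t^T\frac{\ell_sh(v_s)}{L_s}\,ds\le\hE_t\exp\Big(k\int_t^T\sigma_s^2v_s\,ds\Big)\quad\text{a.s.}
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.

\subsection{The Case where $\beta>1$}
\begin{theorem}\label{th:tsallis}
Let $\beta>1$. Then $\gamma^*>0$ if and only if $[\ell]<\infty$. More precisely, with $1/\infty=0$,
\[
\frac{\beta-1}{e\,q\,[\ell]}\le\gamma^*\le\frac{e^{k\bar\sigma^2T}}{h(1)\,q\,[\ell]} .
\]
\end{theorem}
\begin{proof}
Since $\Ent\le1/(\beta-1)$, Lemma \ref{le:embed} gives \eqref{eq:key} with $C=e[\ell]/(\beta-1)$ whenever $[\ell]<\infty$. This proves the lower bound. If $V^\gamma<\infty$, Lemma \ref{le:test} with $v\equiv1$ gives $q\gamma h(1)[\ell]\le e^{k\bar\sigma^2T}$. This proves the upper bound.
\end{proof}

\subsection{The Case where $\beta=1$}
Shannon entropy is unbounded, so the investor gains from exploring widely whenever exploration is cheap. By Lemma \ref{le:embed}, the price of one unit of variance is proportional to $\sigma^2L$. This price now enters the criterion.

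\begin{theorem}\label{th:shannon}
Let $\beta=1$, and put $\ell^{\log}=\ell\,\big(1+\log^+\frac{\ell}{\sigma^2L}\big)$. Then $\gamma^*>0$ if and only if $[\ell^{\log}]<\infty$. In that case \eqref{eq:key} holds with $C=\pi/k+e[\ell^{\log}]/2$.
\end{theorem}
\begin{proof}
Using \eqref{eq:psi} with $y=\pi\sigma^2L/\ell$, we obtain
\[
\ell\,\Ent(\bp)\le\pi L\sigma^2v+\frac\ell2\log\frac{\ell}{\sigma^2L}\le\pi L\sigma^2v+\frac12\ell^{\log}.
\]
Sufficiency and the value of $C$ follow from the two inequalities of Lemma \ref{le:embed}.

Conversely, suppose $V^\gamma<\infty$. Lemma \ref{le:test} with $v\equiv1$ shows that $K:=[\ell]<\infty$. Put $A_t=\int_0^t\ell_s/L_s\,ds$. The identity $(A_T-A_t)^j=j\int_t^T(A_T-A_s)^{j-1}dA_s$ and induction give the classical energy inequality $\hE_t(A_T-A_t)^j\le j!\,K^j$. Hence, with $\varepsilon=1/(2kK)$,
\[
\hE_t\exp\big(k\varepsilon(A_T-A_t)\big)\le2 .
\]
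Now apply Lemma \ref{le:test} to
\[
v=\max\Big\{v_1,\ \min\Big\{n,\frac{\varepsilon\ell}{\sigma^2L}\Big\}\Big\},
\]
for which $\sigma^2v\le\bar\sigma^2v_1+\varepsilon\ell/L$. Letting $n\to\infty$, monotone convergence gives
\[
\frac{q\gamma}2\,\hE_t\int_t^T\log^+\Big(\frac{\varepsilon\ell_s}{v_1\sigma_s^2L_s}\Big)\,dA_s\le2e^{k\bar\sigma^2v_1T}.
\]
Since $\log^+x\le\log^+(\varepsilon x/v_1)+\log^+(v_1/\varepsilon)$ and $K<\infty$, we conclude that $[\ell^{\log}]<\infty$.
\end{proof}

\subsection{Consequences}
The criterion also decides whether the classical problem is recovered as exploration vanishes.

\begin{corollary}
For every $\beta\ge1$, either $V^\gamma=\infty$ for all $\gamma>0$, or $V^\gamma\to V^{\rm cl}$ as $\gamma\downarrow0$.
\end{corollary}
\begin{proof}
If $\gamma^*>0$, the preceding proofs give \eqref{eq:key} for some $C$. Since $\E W_T^p\ge M_0$, we have $V^\gamma\le(1-q\gamma C)V^{\rm cl}$ for small $\gamma$. For the reverse bound, take the mean that generates $(1-\varepsilon)\hat X_t+\varepsilon e^{rt}$, and the constant variance $\varepsilon$. This policy is admissible. By \eqref{eq:factor},
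\[
\liminf_{\gamma\downarrow0}V^\gamma\ge(1-\varepsilon)^pe^{k\bar\sigma^2\varepsilon T}V^{\rm cl}.
\]
Let $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
The two theorems describe all the safe weights $\ell$, and one always exists. For $\ell=\min\{1,L,\sigma^2L\}$ we have $\ell^{\log}=\ell$ and $[\ell]\le T$. This weight lowers the temperature when investment opportunities are good, as the recursive weight of \cite{rpu} also does.
\end{remark}

In the next two remarks, $\ell\equiv1$, $r=0$, and $\mathbb F$ is generated by $B$ and an independent Brownian motion $B'$.

\begin{remark}
The criteria for $\beta=1$ and $\beta>1$ are different. Take $\theta=0$ and $\sigma_t=\min\{1,e^{B'_t}\}$. Then $\hat X=L=1$ and $[\ell]=T$. However, $[\ell^{\log}]=\infty$, because $\E_t\int_t^T(B'_s)^-ds$ is unbounded for $0<t<T$. So low temperatures are well-posed for every $\beta>1$, while no temperature is well-posed for $\beta=1$.
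\end{remark}

\begin{remark}
If $L$ is bounded away from zero, then $[1]<\infty$. Such a bound is equivalent to a reverse H\"older inequality \cite[Proposition 4.5]{nutz}, but it is not necessary. Take $T=2$, $\sigma=1$, $b>0$ and $\tau=\min\{1,|B'_1|\}$. Let $\theta_s=0$ for $s<1$, and
\[
\theta_s^2=\frac{2(q+1)}{q}\,\frac{b}{s-1+\tau}\qquad\text{for }s\ge1 .
\]
For $s\ge1$, Merton's formula gives $L_s=\big(\frac{s-1+\tau}{1+\tau}\big)^b$. For $s<1$ the investor holds the bond, and $L_s=\E_sL_1\ge c(1-s)^{b/2}$ with $c>0$. Thus $\operatorname{ess\,inf}L_1=0$ for every $b$. If $b<1$, the integral $\int_0^2L_s^{-1}(1+\log^+L_s^{-1})\,ds$ is bounded by a constant. If $b\ge1$, the $\F_1$-measurable variable $\int_1^2L_s^{-1}ds$ is unbounded. Hence, for every $\beta$, we have $\gamma^*>0$ exactly when $b<1$.
\end{remark}

\section{Explicit Thresholds}\label{sec:models}
From now on $\ell\equiv1$, and we drop the additional assumptions of Section \ref{sec:general}. Our well-posedness results rest on the following verification lemma.

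\begin{lemma}\label{le:ver}
Let $Z$ be a bounded, strictly positive, $\mathbb F$-adapted process with $dZ=\mu^Zdt+\zeta\,dB+dM^\perp$, where $M^\perp$ is a continuous $\mathbb F$-local martingale orthogonal to $B$. If
\begin{equation}\label{eq:sub}
\mu^Z\ge qrZ+\frac{q}{2(q+1)}\frac{(\theta Z+\zeta)^2}{Z}+\psi(k\sigma^2Z),
\end{equation}
then \eqref{eq:key} holds with $C=\|Z_T\|_\infty$.
\end{lemma}
\begin{proof}
By It\^o's formula, the drift of $W^pZ-\int W^p\Ent(\bp)dt$ is $W^p$ times
\[
\mu^Z-qrZ+\big[k\sigma^2m^2Z-q\sigma m(\theta Z+\zeta)\big]+\big[k\sigma^2Zv-\Ent(\bp)\big].
\]
The first bracket is at least $-\frac q{2(q+1)}(\theta Z+\zeta)^2/Z$. The second is at least $-\psi(k\sigma^2Z)$. So the process is a local submartingale. By admissibility it is dominated by an integrable variable, and hence it is a submartingale. Therefore $\E\int_0^TW^p\Ent(\bp)dt\le\E[W_T^pZ_T]-Z_0$.
\end{proof}

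\subsection{The Case of an Unknown Drift}
Let $\sigma$ be constant, and let $dS_t/S_t=r\,dt+\sigma\,dR_t$ with $R_t=\Theta t+\tilde B_t$. The Sharpe ratio $\Theta$ is integrable and has prior law $\nu$. The variable $\Theta$ and the Brownian motions $\tilde B$ and $\bar B$ are independent. The investor observes prices only, so $\mathbb F$ is generated by $R$. This fits Section \ref{sec:model} with $\theta_t=\E_t\Theta$ and the innovation process $B_t=R_t-\int_0^t\theta_sds$; see \cite{kz}. Put
\[
\bar\theta=\sup\{|\vartheta|:\vartheta\in\operatorname{supp}\nu\}.
\]
When $\bar\theta<\infty$, let
\[
g=r+\frac{\bar\theta^2}{2(q+1)},\qquad f(x)=qgx+\psi(k\sigma^2x),
\]
and let $x_0\in(0,\infty]$ be the first zero of $f$. The function $f$ is smooth on $(0,\infty)$, has $f(0+)>0$, and grows at most linearly. So $\int_0^{x_0}dx/f(x)=\infty$, and the equation
\[
\int_0^{z(t)}\frac{dx}{f(x)}=t
\]
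defines an increasing function $z:(0,\infty)\to(0,x_0)$. It satisfies $z'=f(z)$ and $z(0+)=0$.

\begin{theorem}\label{th:bayes}
\begin{enumerate}
\item If $\bar\theta<\infty$, then $V^\gamma<\infty$ if and only if $\gamma\le1/(q\,z(T))$.
\item If $\bar\theta=\infty$, then $V^\gamma=\infty$ for all $\gamma>0$ and $T>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:bayes}.
\end{proof}

For a point mass and $\beta\in\{1,3\}$, the equation $z'=f(z)$ is the equation of \cite{cg} after rescaling by $q\gamma$. The new feature is that the prior probabilities play no role. Any positive mass on a favorable market lowers $\gamma^*$ to the critical temperature of that market. Likewise, if a known drift is replaced by a Gaussian prior of arbitrarily small variance, the value becomes infinite at every temperature.

\subsection{The Case of the Heston Model}
Let
\[
dS_t/S_t=(r+\eta Y_t)\,dt+\sqrt{Y_t}\,dB_t,\qquad dY_t=\kappa(\bar y-Y_t)\,dt+\xi\sqrt{Y_t}\,dB'_t .
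\]
Here $B'$ is an $\mathbb F$-Brownian motion with constant correlation $\rho$ to $B$, and $\kappa,\bar y,\xi,Y_0>0$. We assume $2\kappa\bar y\ge\xi^2$, so that $Y$ stays positive. The myopic Merton allocation is the constant
\[
u^*=\frac{\eta}{1-p}.
\]
The volatility is unbounded, so Section \ref{sec:general} does not apply.

\begin{theorem}\label{th:heston}
Let $\beta\ge1$, and let $v_\beta$ be given by \eqref{eq:vbeta}.
\begin{enumerate}
\item If $|u^*|<\sqrt{v_\beta}$, then $\gamma^*>0$ for every $T>0$.
\item If $|u^*|>\sqrt{v_\beta}$, then $V^\gamma=\infty$ for all $\gamma>0$ and $T>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:heston}.
\end{proof}

The threshold depends on the entropy index alone:
\[
\sqrt{v_1}=\frac1{\sqrt{2\pi e}}\approx0.242,\qquad
\sqrt{v_2}=\frac3{5\sqrt5}\approx0.268,\qquad
\sqrt{v_3}=\frac{\sqrt3}{2\pi}\approx0.276 .
\]
It never exceeds $1/\sqrt{12}\approx0.289$. Thus, if the myopic investor would hold $29\%$ or more of her wealth in the stock, no Tsallis index and no constant $\gamma$ make the problem well-posed.

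The threshold has a simple explanation. When $Y$ is large, investing at $u^*$ reduces the mean of $W^p$ at rate $kY(u^*)^2$, while exploring with variance $v$ raises it at rate $kYv$. If $v_\beta<v<(u^*)^2$, the investor earns positive entropy and still reduces her disutility. Her entropy reward is then of order $1/Y$, while her terminal disutility is exponentially small in $Y$.

\section{Conclusion}\label{sec:conclusion}
With constant coefficients, over-exploration by an investor with $p<0$ can always be removed by lowering the temperature. We have shown that this fails in standard models with random or unknown coefficients, and that the value can then be infinite for every horizon. With bounded volatility, a Carleson condition on the Merton portfolio decides the matter and identifies all the safe temperature weights. For an unknown drift and for the Heston model, the thresholds are explicit.

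Our results concern finiteness of the value, and we have not studied whether it is attained. We also leave open the boundary case $|u^*|=\sqrt{v_\beta}$ of Theorem \ref{th:heston}, and a general criterion for unbounded volatility.

\section{Appendix}
\subsection{Proof of Proposition \ref{pr:amp}}\label{app:amp}
Choose $\Omega_0\in\F_t$ of positive probability on which \eqref{eq:amp2} holds and the conditional expectation in \eqref{eq:amp1} is bounded.

Let $\bp^0=\phi_{0,v^0}$ with $v^0=\min\{1,\sigma^{-2}\}$, and let $W^0$ be its wealth. Since $\sigma^2v^0\le1$, we have $\E\sup_s(W^0_s)^p<\infty$. By \eqref{eq:factor}, $\E[(W^0_s)^p\mid\F_T]$ is bounded, positive and $\F_s$-measurable. Also $|h(v^0)|\le C(1+\sigma^\beta)$. Thus $\bp^0$ is admissible.

For $s\ge t$ put $\Gamma_s=\mathbf 1_{\Omega_0}(W_t^0W_s^t)^p$. Given $\F_T$, the variable $W^0_t$ is independent of the process $W^t$, because they involve disjoint increments of $\bar B$. So \eqref{eq:amp1} and \eqref{eq:amp2} imply that $\sup_s\Gamma_s$ and $\int_t^T\ell\,\Gamma|h(v)|ds$ are integrable, and that
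\[
c:=\E\Big[\gamma\int_t^T\ell_s\Gamma_sh(v_s)\,ds-\frac{\Gamma_T}q\Big]>0 .
\]
Choose $\delta\in(0,T-t)$ such that $\gamma\,\E\int_t^{t+\delta}\ell\,\Gamma|h(v)|ds\le c/3$.

For $N>0$, let $a_s=N/(k\delta\sigma_s^2)$ on $[t,t+\delta]$ and $a_s=0$ afterwards. Let $\bp^N$ equal $\bp^0$, except on $[t,T]\times\Omega_0$, where
\[
\bp_s^N=\tfrac12\phi_{m_s+\sqrt{a_s},\,v_s}+\tfrac12\phi_{m_s-\sqrt{a_s},\,v_s}.
\]
This density has mean $m_s$ and variance $v_s+a_s$. By concavity its entropy is at least $h(v_s)$. The entropy is at most $h(v_s)+\log2$ if $\beta=1$, and at most $1/(\beta-1)$ if $\beta>1$.

The added quadratic variation $\sigma_s^2a_s\,ds$ is deterministic. Hence, given $\F_T$ and on $\Omega_0$, the wealth of $\bp^N$ on $[t,T]$ has the law of $W^0_tW^t_s\,\Xi_s$. Here $\Xi$ is an independent geometric Brownian motion, stopped at $t+\delta$, with
\[
\E\,\Xi_s^p=\exp\big(N\min\{1,(s-t)/\delta\}\big).
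\]
It follows that $\bp^N$ is admissible.

We now split the reward into three parts. On $\Omega_0$, the period after $t+\delta$ and the terminal utility together contribute at least $e^N\cdot2c/3$. The period $[t,t+\delta]$ on $\Omega_0$ contributes at least $-e^Nc/3$. The rest is finite and does not depend on $N$. Thus $J^\gamma(\bp^N)\to\infty$ as $N\to\infty$. \qed

\subsection{Proofs of Lemmas \ref{le:embed} and \ref{le:test}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{le:embed}]
Let $\hat u$ be the proportion that generates $\hat X$, and put $Q=W/\hat X$. It\^o's formula gives
\begin{equation}\label{eq:Q}
dQ/Q=\sigma(m-\hat u)\big(dB+(\theta-\sigma\hat u)\,dt\big)+\sigma\sqrt v\,d\bar B .
\end{equation}
Write $d\langle M,B\rangle=M\alpha\,dt$. By Girsanov's theorem, $B-\int\alpha\,dt$ and $\bar B$ are independent $\mathbb G$-Brownian motions under $\hP$.

For every classical wealth process $X$, the ratio $X/\hat X$ is a $\hP$-supermartingale. Taking $v=0$ and $m=\hat u\pm1$ in \eqref{eq:Q}, we find $\alpha+\theta-\sigma\hat u=0$. So for every policy, $Q$ is a positive $\hP$-local martingale, and hence a $\hP$-supermartingale.

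Put $G=Q^p$ and $G^*_t=\sup_{s\le t}G_s$. Since $W^pL=GM$, every $\mathcal G_t$-measurable $U\ge0$ satisfies
\begin{equation}\label{eq:change}
\E[W_t^pL_tU]=M_0\,\hE[G_tU].
\end{equation}
In particular $\hE G_T=\E W_T^p/M_0<\infty$. For $n>1$ the function $x\mapsto x^{p/n}$ is convex and decreasing, so $G_t^{1/n}\le\hE[G_T^{1/n}\mid\mathcal G_t]$. Doob's $L^n$ inequality gives $\hE G_T^*\le(n/(n-1))^n\,\hE G_T$. Letting $n\to\infty$,
\begin{equation}\label{eq:doob}
\hE G_T^*\le e\,\hE G_T .
\end{equation}

Assume $[\chi]<\infty$, and let $A_t=\int_0^t\chi_s/L_s\,ds$. The $\mathbb G$-optional projection of $A_T-A_t$ under $\hP$ is the continuous process $\hE_tA_T-A_t$, which is bounded by $[\chi]$. Integration by parts therefore yields
\[
\hE\int_0^TG_t\,dA_t\le\hE\int_0^TG^*_t\,dA_t
=\hE\Big[A_T+\int_0^T(A_T-A_t)\,dG^*_t\Big]\le[\chi]\,\hE G_T^* .
\]
Together with \eqref{eq:change} and \eqref{eq:doob}, this proves the first inequality.

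Under $\hP$, the drift of $G$ is $kG\sigma^2((m-\hat u)^2+v)$. We localize and pass to the limit, using the integrability of $G^*_T$. This gives $1+k\,\hE\int_0^TG\sigma^2v\,dt\le\hE G_T$. By \eqref{eq:change}, that is the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:test}]
For $\varepsilon\in(0,1)$ and $s\ge t$, let
\[
X^\varepsilon_s=(1-\varepsilon)\frac{\hat X_s}{\hat X_t}+\varepsilon e^{r(s-t)},\qquad D_s=\exp\Big(k\int_t^s\sigma_u^2v_u\,du\Big)\ge1 .
\]
The process $X^\varepsilon$ is a classical wealth process bounded away from zero. Use its proportion as the mean and $v$ as the variance. Since $\sigma$, $v$ and $h(v)$ are bounded, \eqref{eq:amp1} holds a.s. As $V^\gamma<\infty$, Proposition \ref{pr:amp} shows that \eqref{eq:amp2} fails a.s. By \eqref{eq:factor} and $h(v)\ge0$,
\[
q\gamma\,\E_t\int_t^T\ell_s(X_s^\varepsilon)^ph(v_s)\,ds\le\E_t\big[(X_T^\varepsilon)^pD_T\big]
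\le(1-\varepsilon)^p\hat X_t^{-p}\,\E_t\big[\hat X_T^pD_T\big].
\]
Let $\varepsilon\downarrow0$ along a sequence and apply Fatou's lemma. Multiplying by $\hat X_t^p/M_t$ and using Bayes' rule gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:bayes}}\label{app:bayes}
The posterior law of $\Theta$ at time $t$ is
\[
\nu_t(d\vartheta)=\frac{e^{\vartheta R_t-\vartheta^2t/2}\,\nu(d\vartheta)}{\Phi_t(R_t)},\qquad
\Phi_t(y)=\int e^{\vartheta y-\vartheta^2t/2}\,\nu(d\vartheta).
\]
For $t>0$, the law of $R_t$ has full support. After changing the signs of $\Theta$, $R$ and the positions if necessary, we may assume that $\bar\theta=\sup\operatorname{supp}\nu$.

\emph{Part 1, sufficiency.} Since $|\theta_t|\le\bar\theta$, the deterministic process $Z_t=z(t+\varepsilon)$ satisfies \eqref{eq:sub} for each $\varepsilon>0$. Apply Lemma \ref{le:ver} and let $\varepsilon\downarrow0$. We obtain \eqref{eq:key} with $C=z(T)$. So $V^\gamma\le0$ whenever $q\gamma z(T)\le1$.

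\emph{Part 1, necessity.} Let $q\gamma z(T)>1$ and $t\in(0,T)$. On $[t,T]$ take $m=\bar\theta/((q+1)\sigma)$, and let $v_s$ attain the maximum in $\psi(k\sigma^2z(s))$. The function $v$ is deterministic, continuous and positive. Since $\Theta$ is bounded, \eqref{eq:amp1} holds. Given $\F_t$ and $\Theta=\vartheta$, the mean of $(W_s^t)^p$ is
\[
\Gamma_s(\vartheta)=\exp\Big\{-q(r+\sigma m\vartheta)(s-t)+k\sigma^2\int_t^s(m^2+v_u)\,du\Big\}.
\]
Thus \eqref{eq:amp2} reads $\int F\,d\nu_t>0$, where $F$ is the continuous function
\[
F(\vartheta)=q\gamma\int_t^T\Gamma_s(\vartheta)h(v_s)\,ds-\Gamma_T(\vartheta).
\]
At $\vartheta=\bar\theta$ we have $\Gamma'=(k\sigma^2v-qg)\Gamma$. Together with $z'=f(z)$, this gives $(\Gamma z)'=\Gamma h(v)$. Therefore
\[
F(\bar\theta)=(q\gamma z(T)-1)\,\Gamma_T(\bar\theta)-q\gamma z(t)\ge(q\gamma z(T)-1)\,e^{-q|g|T}-q\gamma z(t).
\]
Fix $t>0$ small enough that the right side is positive. As $R_t\to\infty$, the posterior $\nu_t$ converges weakly to the point mass at $\bar\theta$. Since the support of $\nu$ is compact, $\int F\,d\nu_t>0$ for all large values of $R_t$. This event has positive probability, so Proposition \ref{pr:amp} gives $V^\gamma=\infty$.

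\emph{Part 2.} Fix $0<t<t'<T$. Let $X$, with $X_t=1$, hold the bond on $[t,t']$ and the stock on $[t',T]$. The law $\nu_t$ has all exponential moments, so $\E_t\sup_sX_s^p<\infty$. With $a=q\sigma(T-t')$ and a constant $c>0$,
\[
\E_tX_T^p=c\int e^{-a\vartheta}\,\nu_t(d\vartheta)=c\,\frac{\Phi_t(R_t-a)}{\Phi_t(R_t)} .
\]
The support of $\nu$ is unbounded above, so the slope of the convex function $\log\Phi_t(y)$ tends to infinity as $y\to\infty$. Hence the last ratio tends to zero as $R_t\to\infty$. Corollary \ref{co:wait} now applies. \qed

\subsection{Proof of Theorem \ref{th:heston}}\label{app:heston}
\emph{Part 1.} For a positive function $z(t,y)$, define
\[
\mathcal Mz=z_t+\kappa(\bar y-y)z_y+\tfrac12\xi^2yz_{yy}-qrz-\frac q{2(q+1)}\,\frac{y(\eta z+\rho\xi z_y)^2}{z}.
\]
The process $Z_t=z(t,Y_t)$ satisfies \eqref{eq:sub} if $\mathcal Mz\ge\psi(kyz)$. We construct a bounded function with this property as a sum of two terms. The operator $\mathcal M$ is positively homogeneous. It is also superadditive, because $(a,x)\mapsto a^2/x$ is subadditive for $x>0$.

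First let $z_1=e^{c_1t-c_2y}$. Then
\[
\frac{\mathcal Mz_1}{z_1}=c_1-\kappa\bar yc_2-qr+y\Big[\kappa c_2+\frac{\xi^2c_2^2}2-\frac{q(\eta-\rho\xi c_2)^2}{2(q+1)}\Big].
\]
Since $q\rho^2/(q+1)<1$, the bracket is nonnegative for large $c_2>0$. Choosing $c_1$ large as well, we get $\mathcal Mz_1\ge z_1$.

Next let $z_2(y)$ be a positive $C^2$ function on $(0,\infty)$ with
\[
z_2(y)=1+\sqrt y\quad(y\le1),\qquad z_2(y)=\frac1{2kv_\beta y}\quad(y\ge2).
\]
Put $\Delta(y)=\mathcal Mz_2-\psi(kyz_2)$. As $y\downarrow0$,
\[
\mathcal Mz_2=\Big(\frac{\kappa\bar y}2-\frac{\xi^2}8\Big)y^{-1/2}+O(1),\qquad\psi(kyz_2)=O\big(\log(1/y)\big).
\]
Since $2\kappa\bar y\ge\xi^2$, it follows that $\Delta(y)\to\infty$. For $y\ge2$ we have $\psi(kyz_2)=-1/2$. Using $q\eta^2/(2(q+1))=k(u^*)^2$, we obtain
\[
\lim_{y\to\infty}\Delta(y)=\frac12\Big(1-\frac{(u^*)^2}{v_\beta}\Big)>0 .
\]
So the continuous function $\Delta$ is nonnegative outside a compact subset of $(0,\infty)$. Choose $\Lambda>0$ such that $\Lambda z_1+\Delta\ge0$ on $[0,T]\times(0,\infty)$, and put $z=\Lambda z_1+z_2$. This function is bounded and positive. Since $\psi$ is decreasing,
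\[
\mathcal Mz-\psi(kyz)\ge\Lambda z_1+\mathcal Mz_2-\psi(kyz_2)\ge0 .
\]
Lemma \ref{le:ver} gives $\gamma^*>0$.

\emph{Part 2.} Fix $t\in(0,T)$ and a constant $v\in(v_\beta,(u^*)^2)$, so that $h(v)>0$. Use the policy $\phi_{u^*,v}$ on $[t,T]$. For $p'<0$, the process $e^{-p'r(s-t)}(W_s^t)^{p'}$ has relative drift
\[
Y_s\Big[p'\eta u^*+\frac{p'(p'-1)}2\big((u^*)^2+v\big)\Big].
\]
At $p'=p$ the bracket equals $-c$, where $c=k((u^*)^2-v)>0$. It is therefore also negative for some $p'<p$, and for that $p'$ the process is a supermartingale. The maximal inequality gives
\[
\mathbb P\Big(\sup_s(W^t_s)^p>x\,\Big|\,\F_t\Big)\le Cx^{-p'/p}.
\]
Since $p'/p>1$, condition \eqref{eq:amp1} holds.

To bound the terminal disutility, let $\varepsilon_s=\varepsilon(T-s)$ with $\varepsilon>0$. The positive process $(W_s^t)^p\exp\{-pr(s-t)-\varepsilon_sY_s\}$ has relative drift
\[
Y_s\Big[-c+\varepsilon+(\kappa+qu^*\rho\xi)\varepsilon_s+\tfrac12\xi^2\varepsilon_s^2\Big]-\kappa\bar y\varepsilon_s .
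\]
This is nonpositive for small $\varepsilon$, so the process is a supermartingale. Hence
\begin{equation}\label{eq:small}
\E_t(W_T^t)^p\le e^{pr(T-t)}\,e^{-\varepsilon(T-t)Y_t}.
\end{equation}

To bound the entropy reward, note that $\E_tY_s\le Y_t+\bar y$. Thus $\E_t\log W_s^t\le C(1+Y_t)(s-t)$ for a constant $C>0$. By Jensen's inequality,
\begin{equation}\label{eq:large}
\E_t\int_t^T(W_s^t)^p\,ds\ge\int_t^Te^{-qC(1+Y_t)(s-t)}\,ds\ge\frac{c'}{1+Y_t}
\end{equation}
for a constant $c'>0$.

By \eqref{eq:small} and \eqref{eq:large}, for each $\gamma>0$ the inequality \eqref{eq:amp2} holds once $Y_t$ is large enough. The variable $Y_t$ has a scaled noncentral chi-square law, so this event has positive probability. Proposition \ref{pr:amp} gives $V^\gamma=\infty$. \qed

\end{document}
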